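# Two Inertial Bregman Algorithms with Optimal Dimension-Free Rates for Burg's Entropy and Power Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $h(x)=\sum_i\varphi(x_i)$ on the open positive orthant of $\mathbb R^N$, where $\varphi'(t)=-t^{-r}$ and $r>0$. The case $r=1$ is Burg's entropy, the logarithmic barrier. Suppose that $f$ is convex, is $L$-smooth relative to $h$, and has a minimizer $p$ in the open orthant. Its minimizers are the fixed points of a Bregman weak relatively nonexpansive mapping, whose iterates have objective error $O(1/n)$. We construct an inertial algorithm whose error after $n$ gradient evaluations is at most $C_rL\,d_h(p,x_0)\,n^{-\gamma}$, where $\gamma=(1+2r)/(1+r)$ and $C_r$ depends only on $r$. No deterministic or randomized first-order method improves this bound by more than a constant factor uniformly in $N$. Thus the optimal dimension-free rate for Burg's entropy is $n^{-3/2}$. Under relative strong convexity with condition number $\kappa$, a second algorithm needs $O(\kappa^{1/\gamma}\log(1/\varepsilon))$ evaluations for relative accuracy $\varepsilon$. No constraint other than positivity is imposed.

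*2020 Mathematics Subject Classification.* 47J25, 90C25, 90C60.

*Keywords and phrases.* Bregman distance; inertial algorithm; relative smoothness; Burg's entropy; oracle complexity.

## 1. Introduction

Throughout, $r>0$ is fixed and $K=(0,\infty)^N$. For $t>0$ put

$$\varphi(t)=-\log t\quad(r=1),\qquad \varphi(t)=\frac{t^{1-r}}{r-1}\quad(r\ne1),$$

so that $\varphi'(t)=-t^{-r}$ and $\varphi''(t)=rt^{-1-r}$. Let $h(x)=\sum_i\varphi(x_i)$, and denote conjugate functions by $\varphi^*$ and $h^*$. The scalar and vector Bregman distances are

$$d(u,t)=\varphi(u)-\varphi(t)-\varphi'(t)(u-t),\qquad d_h(u,x)=\sum_i d(u_i,x_i).$$

Up to a constant factor, these are the $\beta$-divergences with $\beta=1-r<1$. We write

$$\gamma=\frac{1+2r}{1+r}\in(1,2).$$

**Definition 1.1.**

(a) A mapping $G:K\to K$ with fixed points is *Bregman weak relatively nonexpansive* if $d_h(p,Gx)\le d_h(p,x)$ for all $x\in K$ and $p\in Fix(G)$, and if $x_n\to x\in K$ together with $x_n-Gx_n\to0$ implies $Gx=x$.

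(b) For $L>0$, the class $\mathcal F_L$ consists of the differentiable convex functions $f:K\to\mathbb R$ for which $Lh-f$ is convex. Such functions are *$L$-smooth relative to $h$* [3, 11]. They satisfy

$$0\le f(u)-f(x)-\langle\nabla f(x),u-x\rangle\le L\,d_h(u,x).\tag{1}$$

(c) A *first-order method with $n$ calls* evaluates $(f,\nabla f)$ at $n$ points of $K$ and then returns a point of $K$. Each point may be any measurable function of $L$, the starting point, the previous answers and a random seed.

**Example 1.2.** If $f\in\mathcal F_L$ has a minimizer in $K$, then

$$Gx=\nabla h^*\Big(\nabla h(x)-\frac1{2L}\nabla f(x)\Big)\tag{2}$$

is Bregman weak relatively nonexpansive, and $Fix(G)=\operatorname{argmin}f$ (Lemma 2.4). Evaluating $G$ is equivalent to evaluating $\nabla f$. The Picard iterates satisfy $f(G^nx_0)-f(p)\le2L\,d_h(p,x_0)/n$ [3, 11].

Our starting point is the work of Ekuma-Okereke, Okoro and Abhulimen [7]. Motivated in part by smooth convex minimization, they added inertia to a hybrid method in order to speed it up. For one mapping, their scheme is

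$$\begin{cases}
z_n=\nabla h^*\big(\nabla h(x_n)+\alpha_n(\nabla h(x_n)-\nabla h(x_{n-1}))\big),\\
y_n=\nabla h^*\big(b\nabla h(x_n)+(1-b)\nabla h(Gz_n)\big),\\
K_{n+1}=\{u\in K_n: d_h(u,y_n)\le b\,d_h(u,x_n)+(1-b)\,d_h(u,z_n)\},\\
x_{n+1}=P^h_{K_{n+1}}(x_0),
\end{cases}\tag{3}$$

where $P^h$ is the Bregman projection. They study strong convergence for everywhere finite kernels on reflexive spaces, and their evidence for a gain in speed is numerical. This raises the question of how large a gain can be proved, independently of the dimension, for mappings of the form (2).

For the Euclidean kernel, Nesterov's method [13] gives the optimal order $n^{-2}$. Whether acceleration is possible for other kernels was asked in [3, 11]. Dragomir, Taylor, d'Aspremont and Bolte [6] showed that Bregman first-order methods cannot improve on $1/n$ if the kernel may be chosen together with the objective. For a prescribed kernel, the closest results are the following two.

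**Theorem 1.3** (Hanzely, Richtárik and Xiao [10]). *Suppose that a Bregman distance $D$ satisfies*

$$D\big((1-\theta)x+\theta u,(1-\theta)x+\theta w\big)\le\theta^{q}D(u,w)$$

*for all $x,u,w$ and $\theta\in[0,1]$, where $q\ge1$. Then the accelerated Bregman proximal gradient method, when well defined, has error $O(LD(p,x_0)n^{-q})$ on convex objectives that are $L$-smooth relative to its kernel.*

**Theorem 1.4** (Aguirre and Ostrovskii [1]). *In dimension at least $8(n+1)^2+n$, every deterministic first-order method with $n$ calls has error greater than $L/(4(n+1))$ on some convex function that is $L$-smooth relative to the negative Shannon entropy on the simplex.*

Recent adaptive methods [14, 16] accelerate under further conditions on the geometry or on the iterates.

**Remark.**

(1) Burg's entropy is the kernel used for Poisson inverse problems in [3] and for D-optimal design in [11]. Theorem 1.3 does not accelerate it: it is reported in [10] that the scaling inequality fails for every $q>1/2$.

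(2) The authors of [10] ask for upper and lower bounds for individual kernels. In [1], the logarithmic barrier on the orthant is singled out as a case that remains open.

(3) The smoothing used for Theorem 1.4 relies on joint convexity of the Kullback–Leibler divergence. None of our distances is jointly convex.

We determine the optimal dimension-free rate for Burg's entropy and for every other $r>0$. Theorem 3.1 gives an algorithm with rate $n^{-\gamma}$, and Theorem 3.4 gives the matching lower bound. So acceleration is possible for all these kernels, but the Euclidean rate is not attainable uniformly in the dimension.

Several ingredients are borrowed. The three-sequence form of the algorithm comes from Nesterov's work and from Auslender and Teboulle [2], and anchoring at $x_0$ goes back to Halpern [9]. Inequality (5) is a form of the Bregman cocoercivity inequality of [5]. Our hard functions descend from the maximum functions of [12], which were smoothed in different ways in [1, 6, 8]. Random hiding, as in [15], handles randomized methods.

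The new ingredients of the algorithm are a shifted kernel, a nonlinear auxiliary step, and a truncation justified by Lemma 2.3. The lower bound uses a smoothing that needs no joint convexity of $d$.

## 2. Preliminaries

Dividing $f$ by $L$ reduces all upper bounds to the case $L=1$.

**Lemma 2.1.** *Let $p,t,u,w,a>0$.*

(a) *We have*
$$\tfrac12\varphi''(\max\{t,u\})(u-t)^2\le d(u,t)\le\tfrac12\varphi''(\min\{t,u\})(u-t)^2.$$
*If $t\le u$, then $d(t,u)\le d(u,t)$.*

(b) *The function $d(p,\cdot)$ decreases on $(0,p]$ and increases on $[p,\infty)$. Moreover, $d(p,t)$ is a convex function of $\varphi'(t)$.*

(c) $d(p+a,w+a)\le\big(\frac{w}{w+a}\big)^r d(p,w)$.

*Proof.* Part (a) follows from $d(u,t)=\int_t^u(u-s)\varphi''(s)\,ds$, since $\varphi''$ decreases.

For (b), use $\partial_td(p,t)=\varphi''(t)(t-p)$ and $d(p,t)=\varphi(p)+\varphi^*(\varphi'(t))-p\varphi'(t)$.

For (c), note that $(w+a)/(s+a)$ lies between $1$ and $w/s$. Hence

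$$|\varphi'(s+a)-\varphi'(w+a)|=(w+a)^{-r}\Big|1-\Big(\frac{w+a}{s+a}\Big)^r\Big|\le\Big(\frac w{w+a}\Big)^r|\varphi'(s)-\varphi'(w)|.$$

Integrate over the interval with endpoints $w$ and $p$. □

**Lemma 2.2** (cf. [4]). *Let $\Psi$ be proper and convex, and let $Q$ be differentiable and convex, on an open convex set. If $u$ minimizes $\Psi+Q$, then for every $p$ in that set*

$$(\Psi+Q)(p)\ge(\Psi+Q)(u)+Q(p)-Q(u)-\langle\nabla Q(u),p-u\rangle.$$

The next lemma shows that one gradient evaluation bounds each partial derivative from above on the whole orthant.

**Lemma 2.3.** *If $f\in\mathcal F_1$, then $\partial_if(x)\le\partial_if(y)+y_i^{-r}$ for all $x,y\in K$ and all $i$.*

*Proof.* Let $e_i$ be the $i$th unit vector and let $s\ge0$. Convexity of $h-f$ gives

$$\partial_if(y+se_i)-\partial_if(y)\le\varphi'(y_i+s)-\varphi'(y_i)\le y_i^{-r}.$$

Together with convexity of $f$, this yields

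$$f(x)+\langle\nabla f(x),y-x\rangle+s\,\partial_if(x)\le f(y+se_i)\le f(y)+s\big(\partial_if(y)+y_i^{-r}\big).$$

Divide by $s$ and let $s\to\infty$. □

**Lemma 2.4.** *Let $f\in\mathcal F_1$ have a minimizer $p\in K$. Then (2) defines a continuous self-mapping of $K$ with $Fix(G)=\operatorname{argmin}f$, and*

$$f(Gx)-f(p)+2d_h(p,Gx)\le2d_h(p,x).$$

*Proof.* Since $\nabla f(p)=0$, Lemma 2.3 gives $\partial_if(x)\ge-x_i^{-r}$. Thus $\nabla h(x)-\frac12\nabla f(x)$ has negative coordinates, so $Gx\in K$. Continuity and the description of $Fix(G)$ follow from (2). The point $Gx$ minimizes $\langle\nabla f(x),\cdot\rangle+2d_h(\cdot,x)$. Lemma 2.2 and (1) now give the inequality. □

For $g\in\mathbb R$ and $u>0$, define

$$\ell_g(u)=\sup_{v>0}\{gv-d(v,u)\}=\varphi^*(g+\varphi'(u))-\varphi^*(\varphi'(u))\in(-\infty,+\infty].\tag{4}$$

For Burg's entropy, $\ell_g(u)=-\log(1-gu)$ when $gu<1$.

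**Lemma 2.5.** *The function $\ell_g$ is proper, convex and lower semicontinuous on $(0,\infty)$, and $\ell_g'(0+)=g$. If $g>0$, its domain is bounded. If $g\le0$, then $\ell_g'(u)\to0$ as $u\to\infty$.*

*If $f\in\mathcal F_1$ has a minimizer $p\in K$ and $g=\nabla f(y)$, then*

$$f(y)-f(p)\le\langle g,y\rangle-\sum_i\ell_{g_i}(p_i).\tag{5}$$

*Proof.* As $\ell_0=0$, we may take $g\ne0$ in the scalar assertions. Put $\zeta=gu^r$. If $\zeta<1$, the supremum in (4) is attained at $v=u(1-\zeta)^{-1/r}$, and

$$\ell_g'(u)=\varphi''(u)(v-u)=rg\,\frac{(1-\zeta)^{-1/r}-1}{\zeta}.$$

The last fraction is a difference quotient of a convex function, so it increases with $\zeta$. Hence $\ell_g'$ increases with $u$, for either sign of $g$. The two limits follow from the same formula.

If $\zeta>1$, then $\ell_g(u)=+\infty$. At $\zeta=1$ the value of $\ell_g$ is its limit from the left, because $\varphi^*$ is nondecreasing and lower semicontinuous. This proves the scalar assertions.

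Finally, (1) and $\nabla f(p)=0$ give

$$f(y)+\langle g,v-y\rangle\le f(v)\le f(p)+d_h(v,p)\qquad(v\in K).$$

Optimizing each coordinate of $v$ proves (5). □

The next inequality replaces the scaling hypothesis of Theorem 1.3. Put

$$C=\max\{4^{1+r},\,2^{4+r}/r\}.$$

**Lemma 2.6.** *Let $a,u,w>0$ and $g\le2w^{-r}$. Set $v=w$ if $w\ge a$, and $v=\min\{u,a\}$ if $w<a$. Then*

$$gv-\ell_g(u)+\tfrac12\varphi''(a)(v-w)^2\le C\,d(u+a,w+a).\tag{6}$$

*Proof.* By (4),

$$gv-\ell_g(u)\le\min\{d(v,u),\,g(v-u)\}.$$

Write $\Delta=d(u+a,w+a)=\int_w^u(u-s)\varphi''(s+a)\,ds$. We use Lemma 2.1(a) in four cases.

*Case 1: $w<a$ and $u\le a$.* Here $v=u$. The left side of (6) is at most $\frac12\varphi''(a)(u-w)^2\le2^{1+r}\Delta$.

*Case 2: $w<a<u$.* Here $v=a$. The left side is at most $d(u,a)+\frac12\varphi''(a)(a-w)^2$. On the other hand,

$$\Delta\ge\int_w^a(a-s)\varphi''(2a)\,ds+\int_a^u(u-s)\varphi''(2s)\,ds=2^{-1-r}\Big(\tfrac12\varphi''(a)(a-w)^2+d(u,a)\Big).$$

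*Case 3: $a\le w\le u$.* The left side is at most $d(w,u)\le d(u,w)\le2^{1+r}\Delta$.

*Case 4: $a\le w$ and $u<w$.* Now $\Delta\ge\frac12\varphi''(2w)(w-u)^2$. If $u\ge w/2$, then

$$d(w,u)\le\tfrac12\varphi''(w/2)(w-u)^2\le4^{1+r}\Delta.$$

If $u<w/2$, the hypothesis on $g$ gives

$$g(w-u)\le4w^{-1-r}(w-u)^2\le\frac{2^{4+r}}r\,\Delta.\qquad\square$$

## 3. Main Results

Both algorithms are built from *stages*, which we describe for $L=1$. For general $L$ they are applied to $f/L$. Operations and inequalities on vectors are coordinatewise.

A stage has a parameter $\theta\in\{\frac12,\frac14,\frac18,\dots\}$ and an input $(z_0,w_0)\in K\times K$ with $w_0\le2z_0$. Put

$$c_0=4C\cdot512^r,\qquad T=\frac4\theta,\qquad\mu=c_0\theta^\gamma,\qquad a=\frac{\theta^{-1/(1+r)}}{256}\,z_0.$$

For $k=0,\dots,T-1$, compute

$$\begin{cases}
\hat w_k=\min\{w_k,\ (\nabla f(w_k))_+^{-1/r}\},\\
y_k=(1-\theta)z_k+\theta\hat w_k,\qquad g_k=\nabla f(y_k),\\
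w_{k+1}=\operatorname{argmin}_{u\in K}\{\Lambda_k(u)+C\,d_h(u+a,\hat w_k+a)\},\\
v_k=\hat w_k\ \text{ where }\hat w_k\ge a,\qquad v_k=\min\{w_{k+1},a\}\ \text{ elsewhere},\\
z_{k+1}=(1-\theta)z_k+\theta v_k.
\end{cases}\tag{7}$$

Here $0^{-1/r}=+\infty$, and $\Lambda_k$ is a separable function specified below. The output of the stage is

$$z^+=\frac{(1-\theta)z_0+\theta\sum_{k<T}v_k}{5-\theta},\qquad w^+=\nabla h^*\Big(\frac1T\sum_{k<T}\nabla h(v_k)\Big).\tag{8}$$

In every coordinate where $v_{k-1}=w_k=\hat w_k$, the second line of (7) is the inertial step $y_k=z_k+(1-\theta)(z_k-z_{k-1})$.

**Theorem 3.1.** *Let $f\in\mathcal F_L$ have a minimizer $p\in K$, and let $x_0\in K$. Starting from $(Gx_0,Gx_0)$, run successive stages with $\theta=2^{-j}$, $j=1,2,\dots$, and*

$$\Lambda_k(u)=\sum_i\ell_{(g_k)_i}(u_i)+\mu\,d_h(u,x_0).\tag{9}$$

*Let $x_n$ be the point $z^+$ from the last stage completed within $n$ gradient evaluations, or $Gx_0$ if there is none. Then*

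$$f(x_n)-f(p)\le C_r\,\frac{L\,d_h(p,x_0)}{n^{\gamma}}\qquad(n\ge1),$$

*where $C_r=32^\gamma c_0/(1-2^{\gamma-2})$.*

*Proof.* Take $L=1$, and put $R=d_h(p,x_0)$ and $e(x)=f(x)-f(p)$. The proof has four steps.

**Step 1. The algorithm is well defined.**

The minimization in (7) splits into strictly convex, lower semicontinuous scalar problems. By Lemma 2.5, each scalar objective has derivative tending to $-\infty$ at $0$, and has either a bounded domain or a positive slope at infinity. It therefore has a unique positive minimizer.

The vector $w^+$ is the power mean of order $-r$ of the $v_k$. Hence

$$w^+\le\frac1T\sum_{k<T}v_k\le\frac54z^+,$$

and the output of a stage is an admissible input for the next.

Steps 2 and 3 use only the following properties of $\Lambda_k$. By Lemma 2.5, they hold for (9) with $\eta=\mu R$.

- (M1) $\Lambda_k(u)\ge\sum_i\ell_{(g_k)_i}(u_i)$ on $K$.
- (M2) $\Lambda_k-\mu h$ is convex.
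- (M3) $e(y_k)\le\langle g_k,y_k\rangle-\Lambda_k(p)+\eta$.

**Step 2. An estimate for one iteration.**

Lemma 2.3 gives $\nabla f(w_k)\le p^{-r}$. So in each coordinate, either $\hat w_k=w_k$ or $p\le\hat w_k<w_k$. By Lemma 2.1(b), in each coordinate

$$d(p,\hat w_k)\le d(p,w_k),\qquad d(p+a,\hat w_k+a)\le d(p+a,w_k+a).\tag{10}$$

Lemma 2.3 also gives

$$g_k\le\nabla f(w_k)+w_k^{-r}\le2\hat w_k^{-r}.\tag{11}$$

Since $(1-\theta)^T\ge1/256$, both $y_k$ and $z_{k+1}$ are at least $z_0/256$. The definition of $a$ means that $\theta\varphi''(z_0/256)=\varphi''(a)$. Thus, in each coordinate,

$$\theta^{-1}d(z_{k+1},y_k)\le\tfrac12\varphi''(a)(v_k-\hat w_k)^2.$$

By (11), Lemma 2.6 applies with $w=\hat w_k$ and $u=w_{k+1}$. Summing over the coordinates and using (M1), we obtain

$$\langle g_k,v_k\rangle+\theta^{-1}d_h(z_{k+1},y_k)\le\Lambda_k(w_{k+1})+C\,d_h(w_{k+1}+a,\hat w_k+a).\tag{12}$$

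Put $H_k=C\,d_h(p+a,w_k+a)$. Apply Lemma 2.2 with $\Psi=\Lambda_k-\mu h$ and $Q=\mu h+C\,d_h(\cdot+a,\hat w_k+a)$, and use (10). The right side of (12) is then at most

$$\Lambda_k(p)-\mu\,d_h(p,w_{k+1})+H_k-H_{k+1}.\tag{13}$$

Convexity gives $e(y_k)\le e(z_k)+\langle g_k,y_k-z_k\rangle$. Combining this inequality and (M3) with weights $1-\theta$ and $\theta$ yields

$$e(y_k)\le(1-\theta)e(z_k)+\theta\big(\langle g_k,\hat w_k\rangle-\Lambda_k(p)+\eta\big).$$

By (1),

$$e(z_{k+1})\le e(y_k)+\theta\langle g_k,v_k-\hat w_k\rangle+d_h(z_{k+1},y_k).$$

These two inequalities, with (12) and (13), give

$$e(z_{k+1})-(1-\theta)e(z_k)+\theta\mu\,d_h(p,w_{k+1})\le\theta(H_k-H_{k+1})+\theta\eta.\tag{14}$$

**Step 3. An estimate for one stage.** We claim that

$$e(z^+)+\frac\mu2d_h(p,w^+)\le\frac14\Big(e(z_0)+\frac\mu2d_h(p,w_0)\Big)+\eta.\tag{15}$$

Since $w_0\le2z_0$, Lemma 2.1(c) gives

$$\theta H_0\le\theta C\big(512\,\theta^{1/(1+r)}\big)^rd_h(p,w_0)=\frac\mu4d_h(p,w_0).$$

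Summing the last line of (7) shows that

$$(5-\theta)z^+=z_T+\theta\sum_{k=1}^{T-1}z_k.$$

The weights on the right add up to $5-\theta\ge4$. Sum (14) over $k$, and use the convexity and nonnegativity of $e$. This gives

$$4e(z^+)+\theta\mu\sum_{k=1}^Td_h(p,w_k)\le e(z_0)+\frac\mu4d_h(p,w_0)+4\eta.\tag{16}$$

Each coordinate of $v_k$ lies between the corresponding coordinates of $\hat w_k$ and $w_{k+1}$. Lemma 2.1(b) and (10) therefore give $d_h(p,v_k)\le d_h(p,w_k)+d_h(p,w_{k+1})$. By the convexity statement in Lemma 2.1(b),

$$4d_h(p,w^+)\le\theta\sum_{k<T}d_h(p,v_k)\le\frac12d_h(p,w_0)+2\theta\sum_{k=1}^Td_h(p,w_k).$$

Multiply this by $\mu/2$ and combine it with (16) to obtain (15).

**Step 4. The rate.**

Let $\mu_j=c_02^{-\gamma j}$. Let $(z^{(j)},w^{(j)})$ be the output of stage $j$, with $z^{(0)}=w^{(0)}=Gx_0$, and put

$$E_j=e(z^{(j)})+\frac{\mu_j}2d_h(p,w^{(j)}).$$

Lemma 2.4 and $c_0\ge4$ give $E_0\le\mu_0R$. Since $\mu_j\le\mu_{j-1}$, inequality (15) gives $E_j\le\frac14E_{j-1}+\mu_jR$. As $\gamma<2$, it follows that

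$$E_j\le R\sum_{i=0}^j4^{i-j}\mu_i\le\frac{\mu_jR}{1-2^{\gamma-2}}.$$

The initial step and the first $j$ stages use $1+16(2^j-1)$ gradients. If $j$ stages, and no more, are completed within $n$ evaluations, then $n<2^{j+5}$. Hence $\mu_j\le c_0(32/n)^\gamma$, which proves the theorem. □

Regularization extends the result to objectives whose infimum is not attained in $K$.

**Corollary 3.2.** *Let $f\in\mathcal F_L$ satisfy $f_*=\inf_Kf>-\infty$, and let $x_0\in K$ and $n\ge1$. With $n$ gradient evaluations one can compute $x\in K$ such that*

$$f(x)-f_*\le(1+2C_r)\inf_{u\in K}\big\{f(u)-f_*+Ln^{-\gamma}d_h(u,x_0)\big\}.$$

*Proof.* Put $\nu=Ln^{-\gamma}$ and $\tilde f=f+\nu\,d_h(\cdot,x_0)\in\mathcal F_{2L}$. The sublevel sets of $\tilde f$ are bounded. By Lemma 2.3, $\partial_i\tilde f(x)<0$ whenever $x_i$ is below a positive threshold that does not depend on the other coordinates. Hence $\tilde f$ has a minimizer $\tilde p\in K$.

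Theorem 3.1, applied to $\tilde f$, gives a point $x$ with

$$f(x)\le\tilde f(x)\le\tilde f(\tilde p)+2C_r\nu\,d_h(\tilde p,x_0).$$

The result follows because $\nu\,d_h(\tilde p,x_0)\le\tilde f(\tilde p)-f_*$. □

In the second algorithm, relative strong convexity takes the place of the anchor.

**Theorem 3.3.** *Let $f\in\mathcal F_L$ have a minimizer $p\in K$, and suppose that $f-\sigma Lh$ is convex for a known $\sigma\in(0,1)$. Let $\theta$ be the largest number $2^{-j}$, $j\ge1$, with $c_0\theta^\gamma\le\min\{1,r\}\sigma$. Starting from $(Gx_0,Gx_0)$, run stages with this fixed $\theta$ and*

$$\Lambda_k(u)=\sup_{v\in K}\big\{\langle g_k,v\rangle+\sigma d_h(v,y_k)-d_h(v,u)\big\}.\tag{17}$$

*Each stage uses $O(\sigma^{-1/\gamma})$ gradients, with a constant depending only on $r$. After $s$ stages,*

$$f(z^+)-f(p)\le2\cdot4^{-s}L\,d_h(p,x_0).$$

*Proof.* Take $L=1$. Property (M1) is clear. Property (M3) holds with $\eta=0$, because for all $v\in K$

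$$f(y_k)+\langle g_k,v-y_k\rangle+\sigma d_h(v,y_k)\le f(v)\le f(p)+d_h(v,p).$$

To check (M2), fix a coordinate, and put $\tilde g=g_k+\sigma y_k^{-r}$ and $q=(1-\sigma)^{1/r}$. Up to an additive constant, the corresponding term of (17) is

$$(1-\sigma)\varphi^*\Big(\frac{\tilde g+\varphi'(u)}{1-\sigma}\Big)-\varphi^*(\varphi'(u)).$$

Also up to additive constants, $(1-\sigma)\varphi^*(\xi/(1-\sigma))=q\varphi^*(\xi)$ and $\varphi^*(\varphi'(u))=-r\varphi(u)$. The term therefore equals

$$q\,\ell_{\tilde g}(u)+r(1-q)\varphi(u)+\text{constant}.$$

Since $r(1-q)\ge\min\{1,r\}\sigma\ge\mu$, property (M2) holds. This formula also shows, as in Step 1 above, that (7) is well defined.

By (15), each stage divides $e(z)+\frac\mu2d_h(p,w)$ by at least $4$. Its initial value is at most $2d_h(p,x_0)$, by Lemma 2.4 and $\mu\le1$. Finally, a stage uses $8/\theta$ gradients, and $2\theta>(\min\{1,r\}\sigma/c_0)^{1/\gamma}$. □

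We next show that the exponent $\gamma$ cannot be improved. Write $\mathbf 1=(1,\dots,1)$.

**Theorem 3.4.** *There is $c_r>0$, depending only on $r$, with the following property. For every $n\ge1$ there is $N_0=N_0(n,r)$ such that, for all $N\ge N_0$, all $L>0$ and every first-order method with $n$ calls started at $\mathbf 1$, there is $f\in\mathcal F_L$ with a minimizer $p\in K$ for which the output $x$ satisfies*

$$f(x)-f(p)>c_r\,\frac{L\,d_h(p,\mathbf 1)}{n^{\gamma}}$$

*with probability at least $1/2$.*

*Proof.* We construct a smoothed maximum of $m=n+1$ functions that involve hidden sets of coordinates. With high probability, each call reveals at most one new set. Put

$$P=Am^{1/(1+r)},\qquad c=\frac{P^{-r}}{2(1+r)},\qquad\delta=(1+4\cdot3^{1+r})c^2.$$

Since $P\ge A$ and $mc\le PA^{-1-r}$, we can choose $A\ge3$, depending only on $r$, so that

$$9c+m\delta<cP/24.\tag{18}$$

We use twice the following criterion. A $C^2$ function $\Theta(s,t)$ on a rectangle is jointly concave if $\Theta_{ss}<0$ and $\Theta_{tt}+\Theta_{st}^2/|\Theta_{ss}|\le0$.

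**Step 1. A scalar smoothing function.**

For $t>0$, define

$$\tau(t)=\frac P3\big(1-(1-t/P)_+^3\big),\qquad U=c\tau,\qquad V=c^2\tau^{1+r}.$$

The function $\tau$ is $C^2$, concave and nondecreasing, and equals $P/3$ on $[P,\infty)$. On $(0,P]$ it satisfies $t/3\le\tau\le t$, $\tau'\le1$ and $|\tau''|\le2/P$. Moreover, $(1+r)c\tau^r\le\frac12$, so $V\le U/2$.

For $\lambda\in[0,1]$, put

$$\chi(\lambda,t)=-\lambda U(t)+\lambda(1-\lambda)V(t).$$

As a function of $\tau\in(0,P/3]$, this expression is convex, with derivative in $[-c,0]$. Hence $\chi(\lambda,\cdot)$ is convex and nonincreasing.

We have $\chi_{\lambda\lambda}=-2c^2\tau^{1+r}$. For $t<P$, we also have $|\chi_{\lambda t}|\le2c$ and

$$\chi_{tt}\le r(1+r)c^2\tau^{r-1}+2c/P\le\tau^{-1-r}+2t^{-1-r}.$$

Both $\chi_{\lambda t}$ and $\chi_{tt}$ vanish for $t\ge P$. Consequently, for all $t>0$,

$$\chi_{tt}+\frac{\chi_{\lambda t}^2}{|\chi_{\lambda\lambda}|}\le(3^{2+r}+2)t^{-1-r}.$$

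Thus $\chi(\lambda,t)-L_1\varphi(t)$ is jointly concave, where $L_1=(3^{2+r}+2)/r$.

**Step 2. Offsets that grow with the query.**

Choose a nondecreasing $C^2$ function $S$ that equals $\delta$ on $(0,2]$, is constant on $[3,\infty)$, and satisfies

$$S\ge c^2+4V.\tag{19}$$

This is possible because $V$ is bounded and $c^2+4V\le\delta$ on $(0,3]$.

Next choose a $C^2$ function $B$ that vanishes on $(0,2]$ and is affine on $[3,\infty)$, with $B''\ge m|S''|$ everywhere and $B\ge mS+2U$ on $[3,\infty)$. For example, let $B''$ be $m|S''|$ plus a large multiple of a nonnegative bump supported in $(2,3)$.

For $s\in[1,m]$, the function $B-sS$ is convex and equals $-s\delta$ on $(0,2]$. It is therefore nondecreasing. Since $U\le3c$ on $(0,3]$, we obtain

$$B-mS-2U\ge-m\delta-6c\quad\text{on }(0,\infty).\tag{20}$$

For $\epsilon>0$, put

$$\psi(s,t)=\epsilon\big(B(t)-sS(t)\big)-\epsilon^{3/2}s^2.$$

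The quantity

$$\psi_{tt}+\frac{\psi_{st}^2}{|\psi_{ss}|}=\epsilon(B''-sS'')+\tfrac12\epsilon^{1/2}(S')^2$$

vanishes for $t\notin[2,3]$ and tends to $0$ uniformly as $\epsilon\to0$. Fix $\epsilon=\epsilon(n,r)$ so small that $\psi(s,t)-\varphi(t)$ is jointly concave on $[1,m]\times(0,\infty)$ and

$$2m\epsilon\le1,\qquad\epsilon^{1/2}m^2\le c,\qquad2\epsilon mB(P)\le c.\tag{21}$$

**Step 3. The random objective.**

Assign labels to the $N$ coordinates independently. Each label $k\in\{1,\dots,m\}$ has probability $\epsilon$, and the remaining probability goes to the label $0$. Let $J_k$ be the set of coordinates with label $k$, and put $J=J_1\cup\dots\cup J_m$ and $M=\epsilon N$.

For $\lambda$ in the probability simplex $\Sigma\subset\mathbb R^m$, put $s(\lambda)=\sum_kk\lambda_k$ and

$$\Phi(\lambda,x)=\sum_{i=1}^N\psi(s(\lambda),x_i)+\sum_{k=1}^m\sum_{i\in J_k}\chi(\lambda_k,x_i).$$

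Define

$$f_k(x)=\max\{\Phi(\lambda,x):\lambda\in\Sigma,\ \lambda_l=0\text{ for }l>k\},\qquad f=f_m.$$

Since $\chi(0,\cdot)=0$, the function $f_k$ depends only on $J_1,\dots,J_k$. It is convex, being a maximum of convex functions.

Let $L_0=1+L_1$. By Steps 1 and 2, $\Phi-L_0h$ is jointly concave. Partial maximization over a convex set preserves concavity, so $L_0h-f_k$ is convex. Two finite convex functions with a differentiable sum are both differentiable. Hence $f_k\in\mathcal F_{L_0}$.

For every $\lambda$, the function $\Phi(\lambda,\cdot)$ is separable. Its term in a coordinate outside $J$ is minimized at $1$. Its term in a coordinate of $J$ is nonincreasing on $(0,2]$ and nondecreasing on $[P,\infty)$. By compactness, $f$ has a minimizer $p$ with $p_i=1$ outside $J$ and $p_i\in[1,P]$ on $J$. Since $d(t,1)\le t-1$ for $t\ge1$,

$$d_h(p,\mathbf 1)\le|J|P.\tag{22}$$

**Step 4. Each call reveals at most one new set.**

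Fix the random seed of the method. Consider the auxiliary run in which the $k$th query $x^k$ is answered using $f_k$, for $1\le k\le n$, and denote the output by $x^m$. For every $k\le m$, the point $x^k$ depends only on $J_1,\dots,J_{k-1}$.

For $k<l\le m$, put

$$Z_{kl}=\epsilon\sum_{i=1}^NS(x_i^k)-\sum_{i\in J_k}(U+V)(x_i^k)+\sum_{i\in J_l}(U-V)(x_i^k).$$

Condition on $J_1,\dots,J_{k-1}$. The labels of the remaining coordinates are independent, and the labels $k$ and $l$ have the same probability $\epsilon/(1-(k-1)\epsilon)\le2\epsilon$. The terms in $U$ therefore cancel in expectation. By (19), the conditional mean of $Z_{kl}$ is at least

$$\epsilon\sum_i(S-4V)(x_i^k)\ge c^2M.$$

Since $U$ and $V$ are bounded, the conditional variance is $O(M)$, with a constant depending only on $n$ and $r$. By Chebyshev's inequality, $Z_{kl}\le0$ has probability $O(1/M)$.

In the same way, each of the following inequalities fails with probability $O(1/M)$:

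$$\sum_{i\in J_m}U(x_i^m)\le2\epsilon\sum_{i=1}^NU(x_i^m)+cM,\qquad\frac M2\le|J_k|\le2M\quad(1\le k\le m).\tag{23}$$

Let $\mathcal E$ be the event that (23) holds and all $Z_{kl}$ are positive. For $N\ge N_0(n,r)$, it has probability at least $1/2$.

We have $\psi_s\le-\epsilon S$ and $-U-V\le\chi_\lambda\le-U+V$. On $\mathcal E$, it follows that

$$\Big(\frac{\partial\Phi}{\partial\lambda_k}-\frac{\partial\Phi}{\partial\lambda_l}\Big)(\lambda,x^k)\ge Z_{kl}>0\qquad(\lambda\in\Sigma,\ l>k).$$

So moving weight from $\lambda_l$ to $\lambda_k$ increases $\Phi(\cdot,x^k)$. Every maximizer therefore has $\lambda_l=0$ for $l>k$, and $f(x^k)=f_k(x^k)$.

The differentiable function $f-f_k$ is nonnegative and vanishes at $x^k$, so also $\nabla f(x^k)=\nabla f_k(x^k)$. Thus, on $\mathcal E$, the auxiliary run is the actual run of the method on $f$.

**Step 5. The error of the output.**

Assume $\mathcal E$. Take $\lambda_m=1$ in the maximum defining $f$. Then (20), (21) and (23) give

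$$f(x^m)\ge\epsilon\sum_i(B-mS-2U)(x_i^m)-2cM\ge-M(m\delta+8c).$$

Let $z$ equal $P$ on $J$ and $1$ elsewhere. We have $\psi\le\epsilon B$, $B(1)=0$ and $\chi(\lambda_k,P)\le-\lambda_kcP/6$. Hence

$$f(p)\le f(z)\le2\epsilon mMB(P)-\frac{McP}{12}\le M\Big(c-\frac{cP}{12}\Big).$$

By (18), (22) and (23),

$$f(x^m)-f(p)>\frac{McP}{24}\ge\frac c{48m}\,d_h(p,\mathbf 1)=\frac{A^{-r}}{96(1+r)}\,\frac{d_h(p,\mathbf 1)}{m^{\gamma}}.\tag{24}$$

For every seed, (24) holds with probability at least $1/2$ over the labels. By averaging, there is one labelling for which it holds with probability at least $1/2$ over the seed.

Finally, $m\le2n$, and $A$ and $L_0$ depend only on $r$. Multiplying all the functions by $L/L_0$ proves the theorem for every $L$. □

**Corollary 3.5.** *Let $\rho_n$ be the infimum of the numbers $\rho$ with the following property: in every dimension, some first-order method with $n$ calls has output $x$ satisfying*

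$$\mathbb E\,f(x)-f(p)\le\rho\,L\,d_h(p,x_0)$$

*for all $x_0\in K$, all $f\in\mathcal F_L$ and all minimizers $p\in K$ of $f$. Then*

$$\tfrac12c_r\,n^{-\gamma}\le\rho_n\le C_r\,n^{-\gamma}.$$

*In particular, $\rho_n\asymp n^{-3/2}$ for Burg's entropy.*

*Proof.* Combine Theorems 3.1 and 3.4. □

**Remark.** The exponent $1/\gamma$ in Theorem 3.3 is also optimal uniformly in $N$. In the proof above, put $\nu=c/(96m)$ and $\tilde f=f+\nu\,d_h(\cdot,\mathbf 1)$. Calls to $f$ and to $\tilde f$ carry the same information. The function $\tilde f$ satisfies the hypotheses of Theorem 3.3 with $L=L_0+\nu$ and $\kappa=1/\sigma=L/\nu\asymp n^\gamma$.

Its minimizer $\tilde p$ exists as in Corollary 3.2, and $d_h(\tilde p,\mathbf 1)\le d_h(p,\mathbf 1)$. Hence (24) gives

$$\tilde f(x^m)-\tilde f(\tilde p)\ge f(x^m)-f(p)-\nu\,d_h(p,\mathbf 1)>\kappa^{-1}L\,d_h(\tilde p,\mathbf 1).$$

So a dimension-free bound of $O(\kappa^b\log(1/\varepsilon))$ calls for error $\varepsilon L\,d_h(\tilde p,\mathbf 1)$ is impossible when $b<1/\gamma$.

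## 4. Examples and Implementation of (7)

**Example 4.1.** For Burg's entropy, $C=32$. With the choice (9), each coordinate of $w_{k+1}$ is the unique $u>0$ with $g_ku<1$ such that

$$\frac{g_k}{1-g_ku}+\mu\Big(\frac1{x_0}-\frac1u\Big)+32\Big(\frac1{\hat w_k+a}-\frac1{u+a}\Big)=0.$$

Clearing denominators gives an equation of degree at most three. An iteration thus requires two gradients and $N$ such scalar equations. The sums in (8) can be accumulated, so only a fixed number of vectors is stored.

**Example 4.2.** Let $a_j$ be nonzero vectors with nonnegative entries, and let $b_j>0$. The Poisson objective

$$f(x)=\sum_j\big(\langle a_j,x\rangle-b_j\log\langle a_j,x\rangle\big)$$

belongs to $\mathcal F_L$ for Burg's entropy, with $L=\sum_jb_j$ [3]. If it has a positive minimizer, Theorem 3.1 gives the rate $n^{-3/2}$.

Suppose instead that a minimizer $p$ over the closed orthant has $N'$ zero coordinates. For $u=(1-n^{-2})p+n^{-2}x_0$, we have

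$$f(u)-f_*\le\frac{f(x_0)-f_*}{n^2},\qquad d_h(u,x_0)\le\sum_{p_i>0}d(p_i,(x_0)_i)+2N'\log n.$$

Corollary 3.2 then gives the rate $O(n^{-3/2}\log n)$, with the dependence on the problem shown in these two bounds.

Table 1. Optimal dimension-free rates from Corollary 3.5.

| Kernel | $\varphi(t)$ | $r$ | Order of $\rho_n$ |
|---|---|---|---|
| Square root | $-2\sqrt t$ | $1/2$ | $n^{-4/3}$ |
| Burg's entropy | $-\log t$ | $1$ | $n^{-3/2}$ |
| Inverse barrier | $1/t$ | $2$ | $n^{-5/3}$ |

**Discussion:**

(a) For the mappings (2), inertia gives a provable polynomial gain of the kind sought in [7]. Theorem 3.4 also limits the gain of every scheme based on evaluations of $G$, including (3) wherever it is defined. Our kernels are not everywhere finite, so they lie outside the hypotheses of [7]. We claim no rate for arbitrary Bregman weak relatively nonexpansive mappings.

(b) Corollary 3.5 settles the dimension-free form of the logarithmic barrier question in [1]. Every exponent in $(1,2)$ is optimal for one of our kernels. As $r\to0$, the rescaled distance $d/r$ tends to the Kullback–Leibler divergence and $\gamma\to1$, in agreement with Theorem 1.4.

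(c) In the hard instances, the dimension and the bound (22) on the initial distance grow with $n$. Theorem 3.4 does not exclude faster rates whose constants depend on $N$, or depend nonlinearly on $d_h(p,x_0)$.

(d) The constants have not been optimized, and no numerical experiments are reported. Additional constraints and nonsmooth terms are not covered, because the upper bounds use $\nabla f(p)=0$.
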